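# A Tight √2 Guarantee for (r,Q) Policies in Continuous-Review Lost-Sales Inventory Systems with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run average cost in a continuous-review lost-sales system with unit Poisson demand, a deterministic lead time, linear holding and lost-sales costs, a fixed ordering cost, and no disposal. The infimum cost over $(r,Q)$ policies and no replenishment is at most $\sqrt2$ times the optimum over all nonanticipative policies. For positive holding cost and demand rate, a policy meeting this bound is found by solving at most three base-stock problems. The factor cannot be reduced at any fixed value of the normalized ordering cost. This improves Hu's guarantee of $1.932$, later $1.6$, and determines the worst-case ratio of the family. The main tool is a lower bound that values pending lots rather than pending units.

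## 1. Introduction

We determine how much a fixed reorder point and a fixed lot size can cost in the worst case when unmet demand is lost. Demand is unit Poisson with rate $\lambda$, the lead time $L$ is deterministic, and disposal is not allowed. The holding-cost rate is $h$, the lost-sales penalty is $p$, and each order costs $K$. Let $\Pi_{\rm rQ}$ contain the $(r,Q)$ policies and no replenishment, and let $\mathrm{OPT}$ be the optimal long-run average cost over all nonanticipative policies. We prove that, for all nonnegative parameters,
$$\inf_{\pi\in\Pi_{\rm rQ}}C(\pi)\le\sqrt2\,\mathrm{OPT}.$$
No smaller constant is possible, even when $K\lambda/h$ is held at a prescribed value.

Hu (2026) proved the tight factor $\sqrt2$ for base stock at $K=0$ and the factor $1.932$ for $\Pi_{\rm rQ}$ at general $K$. The first version of that paper leaves the exact factor for $\Pi_{\rm rQ}$ open, and a revision announces the factor $1.6$. Our result shows that a fixed ordering cost does not worsen the guarantee at all.

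The algorithm is short. Each lot size determines a surcharge and an adjustment to the lost-sales penalty. For three lot sizes near the economic order quantity, we solve the base-stock problem with the adjusted penalty. We then compare the resulting cost bounds with the cost of never ordering.

The difficulty is the lower bound. Hu's first version divides the holding cost into two parts, one accounting for lead-time uncertainty and one for batching, and this division loses a constant factor. Since $\sqrt2$ is already tight without setup costs, we must account for both effects using the full holding cost.

We do so by exploiting the fact that all units of a lot arrive together. In Hu's potential function, each pending unit is valued according to its own rank. In ours, the first few units of a lot share the stockout risk of the lot's first unit. The extra waiting time of these units, together with the setup charge, then pays the full batching cost. The price is a larger drift during stockouts, which we control by spreading the stockout term over two, three, or four ranks.

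## 2. Literature Review

**Fixed lots with lost sales.** The $(r,Q)$ rule is treated by Hadley and Whitin (1963), and Bijvank and Vis (2011) survey lost-sales models. Our closest predecessor is Hu (2026). We build on its rank-based potential function, its interpolation between base-stock levels, its cost bound for batched policies, and several of its Poisson estimates. Lemma 1 lists the results we import. Using a setup charge to pay for the negative part of a lot's value also appears in its Lemma J.1. We have had access only to the text of the first version, and all numbered citations refer to that version.

**Approximation guarantees.** Table 1 lists the nearest results. Constants for different policy classes are not directly comparable.

*Table 1. Closest guarantees for lost-sales policies*

| Result | Model | Setup cost | Guarantee |
|---|---|---|---|
| Levi et al. (2008) | Periodic review | $K=0$ | $2$ for dual balancing |
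| Xin (2022) | As here | $K=0$ | Asymptotic $1.79$ for capped base stock |
| Tong and Xu (2026) | As here | $K=0$ | Asymptotic $1.249$ for the better of base stock and constant orders |
| Hu (2026) | As here | $K=0$ | Tight $\sqrt2$ for base stock |
| Hu (2026) | As here | $K\ge0$ | $1.932$, revised to $1.6$, for $(r,Q)$ |
| This paper | As here | $K\ge0$ | Tight $\sqrt2$ for $\Pi_{\rm rQ}$ |

## 3. Model and Policies

### 3.1. System and Admissible Policies

We use the model of Hu (2026, Section 3). A demand is served if stock is on hand and is lost otherwise. Orders have positive integer sizes and locally finite epochs, and they cannot be canceled. Decisions may depend on the past and on independent randomization. Initial supply is finite and independent of future demand.

### 3.2. Normalized Parameters

For $h,\lambda>0$, set $\mu=\lambda L$, $a=p\lambda/h$, and $k=K\lambda/h$. Demand $N(t)$ then has rate one and the holding-cost rate is one. Let $X(t)$ be the stock on hand, and let $\mathcal A(T)$, $\mathcal U(T)$, and $O(T)$ count sales, lost demands, and orders. The normalized cost of a policy is
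$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^TX(t)\,dt+a\,\mathcal U(T)+kO(T)\Big].$$
Its infimum over admissible policies is $\mathrm{OPT}_k(\mu,a)$, and its infimum over $\Pi_{\rm rQ}$ is $C_{\rm rQ}(\mu,a,k)$.

### 3.3. Replenishment Rules

The $(r,Q)$ policy, with integers $r\ge0$ and $Q\ge1$, starts with $r+Q$ units on hand. It orders $Q$ units whenever the inventory position falls to $r$. No replenishment costs $a$. Define
$$b_Q=\frac kQ+\frac{Q-1}2,\qquad d_Q=\frac kQ-\frac{Q-1}2,\qquad b=\min_{Q\ge1}b_Q,\qquad k_m=\frac{m(m+1)}2 .$$
If $k=(1-t)k_m+tk_{m+1}$ with $0\le t\le1$, then $b=b_{m+1}=m+t$.

### 3.4. Base-Stock Costs and Known Bounds

Fix $\mu>0$. Let $p_j(\tau)=\mathbb P(N(\tau)=j)$ and $F_j(\tau)=\mathbb P(N(\tau)\le j)$. The level-$j$ base-stock policy loses the fraction $e_j=p_j(\mu)/F_j(\mu)$ of demand. Its stationary stock is distributed as $j-N(\mu)$ given $N(\mu)\le j$, with mean $H_j=j-\mu+\mu e_j$ and variance $v_j$. Put
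$$A_j=1/e_j,\qquad h_j=H_j+1,\qquad \Delta_j=j+1-\mu,\qquad \vartheta_j=v_j/\mu .$$

For real $a$, let $U(a)=\min_{j\ge0}(H_j+ae_j)$. This function is increasing and concave, and $U(a)=a$ for $a\le1$. Levels $j$ and $j+1$ tie at the penalty $a_j=(e_j-e_{j+1})^{-1}-\mu$; call their common cost $x_j$. Because $e_j$ is convex in $j$ (Messerli 1972), the inverse
$$U^{-1}(x)=\max_{j\ge0}A_j(x-H_j)$$
has breakpoints $1=x_0\le x_1\le\cdots$ and slope $A_j$ on $(x_{j-1},x_j)$.

For $\eta\ge1$, Hu's lower bound uses
$$B(\eta)=\min_{l\ge0}\big\{\mathbb E(l-N(\mu))^++\eta\,\mathbb P(N(\mu)\ge l)\big\},$$
$$D(\eta)=\sup_{n\ge0,\ 0\le\tau_1\le\dots\le\tau_n\le\mu}\ \sum_{i=1}^n\big[\eta p_{i-1}(\tau_i)-F_{i-1}(\tau_i)\big].$$
The function $B$ is concave, strictly increasing, and unbounded, with $B(1)=1$ and slopes at most one. Hence $\delta=\delta(\eta):=\eta-B(\eta)$ is nonnegative and nondecreasing.

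**Lemma 1 (Results of Hu 2026).**

(i) *(Appendices A and H.)* For fixed $j$, $\vartheta_j$ is nonincreasing in $\mu$. Also
$$A_j(1-\vartheta_j)=h_j=\Delta_j+\frac{\mu}{A_j},\qquad x_j=h_j+\frac{v_j}{h_j}=\Delta_j+\frac\mu{h_j},$$
$$0\le v_j=\mu-h_j(h_j-\Delta_j)\le h_j(h_j-1).$$

(ii) *(Lemma H.1.)* For $1\le j\le\mu$, the number $\chi=(2h_j-1-x_j)/x_j\ge0$ satisfies $7\chi^2<2\vartheta_j$.

(iii) *(Lemmas G.1 and G.2, Appendix H.3.)* $B(\eta)>\eta\,(1+5\eta^2/(14\mu))^{-1/2}$ for $1\le\eta\le\sqrt{2\mu}$.

(iv) *(Proposition 2, Lemma D.1.)* $\limsup_{\eta\to\infty}D(\eta)/\eta\le1+\sqrt{2\mu/\pi}$.

(v) *(Section 4.4.)* $U(a)\le\sqrt2\,\sup_{\eta\ge1}\min\{B(\eta),a-D(\eta)\}$ for $a\ge0$.

(vi) *(Appendices J.2 and J.3.)* If $a\ge d_Q$, the $(S-1,Q)$ policy costs at most $b_Q+H_S+(a-d_Q)e_S$. For every $a\ge0$, it costs at least $\min\{a,(Q+1)/2\}$ and at least
$$\limsup_{T\to\infty}\big[(1-\bar e_T)(S-\mu)+\bar e_T\,(a+Q\lceil S/Q\rceil)\big],\qquad \bar e_T=\mathbb E\,\mathcal U(T)/T .$$

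(vii) *(Appendix I.)* For $a>1/2$, equally spaced unit orders give $\mathrm{OPT}_k\le\sqrt{2a}+k$. For $0<a<\mu$, $U(a)\ge2\sqrt{a(1-a/\mu)}-1$.

(viii) *(Appendices B.1 and J.3.)* Requiring an empty start does not change $\mathrm{OPT}_k$. At zero lead time, $\mathrm{OPT}_k(0,a)=\min\{a,1+b\}$.

## 4. Main Results

### 4.1. Main Theorem

**Theorem 1 (Tight Guarantee).** In the model of Section 3, for every nonnegative $(\lambda,L,h,p,K)$,
$$\inf_{\pi\in\Pi_{\rm rQ}}C(\pi)\le\sqrt2\,\mathrm{OPT}.$$
In normalized parameters, for every fixed $k\ge0$,
$$\sup_{\mu,a>0}\frac{C_{\rm rQ}(\mu,a,k)}{\mathrm{OPT}_k(\mu,a)}=\sqrt2 .$$

**Corollary 1 (Policy Selection).** Let $h,\lambda>0$, and let $\mathcal Q$ be the set of positive integers within one of $\lfloor b\rfloor$. With $U(a)=\min\{a,1\}$ when $\mu=0$, compute
$$\widehat C=\min\Big\{a,\ \min_{Q\in\mathcal Q}\,[\,b_Q+U(a-d_Q)\,]\Big\}.$$
If $\widehat C=a$, do not replenish. Otherwise use the $(S-1,Q)$ policy, where $Q$ attains the inner minimum and $S$ attains $U(a-d_Q)$. The selected policy has normalized cost at most $\widehat C$, and $\widehat C\le\sqrt2\,\mathrm{OPT}_k(\mu,a)$.

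### 4.2. Proof Structure

1. *Value pending lots.* Section 4.3 constructs lower bounds that include the batching cost, and bounds their stockout term by a quadratic.
2. *Compare with base stock.* Section 4.4 bounds $U^{-1}$ below by a second quadratic. The lead time enters both bounds through the same terms.
3. *Match the quadratics.* In Section 4.5 those terms cancel. The remaining inequalities do not involve the lead time and are settled by choosing the lot size.

Section 4.6 treats tightness. Until the proof of Theorem 1, we assume $\mu>0$.

### 4.3. A Lower Bound from Committed Lots

Call $(k,g,D)$ a *certificate* if every admissible policy that starts empty satisfies
$$\mathbb E\Big[\int_0^TX\,dt+kO(T)\Big]\ge g\,\mathbb E\mathcal A(T)-D\,\mathbb E\,\mathcal U(T)-\text{const}\qquad\text{for all }T.$$
Certificates form a convex set, and increasing $D$ preserves the property. Therefore
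$$\Lambda(a,k):=\sup\{\min(g,a-D):(k,g,D)\text{ is a certificate}\}$$
is jointly concave. Since $\mathbb E\mathcal A(T)+\mathbb E\,\mathcal U(T)=T$, Lemma 1(viii) gives $\Lambda(a,k)\le\mathrm{OPT}_k(\mu,a)$.

Fix $\eta\ge1$ and an integer $y\ge1$. Put $f=1-1/\eta$, $u=f^y/(1-f^y)$, and $\gamma=yu$. For $n\ge0$, define
$$W_n(\tau)=1+\mathbb E(n-N(\tau))^++u\,\mathbb E\min\{(N(\tau)-n)^+,y\}.$$
Then $W_n(0)=n+1$. With $P_n=p_n+\dots+p_{n+y-1}$ and $F_{-1}=0$,
$$z_n:=W_n'=uP_n-F_{n-1},\qquad z_n=W_{n-1}-W_n\quad(n\ge1).\tag{1}$$

**Lemma 2 (Value at Ordering).** We have $\gamma\ge\eta-(y+1)/2$, and $W_n(\mu)\ge1+\gamma-\delta$ for all $n\ge0$.

*Proof.* Let $\pi_i=(1-f)f^i/(1-f^y)$ for $0\le i<y$. These probabilities decrease, so their mean $c$ is at most $(y-1)/2$. For every integer $x$,
$$1+(-x)^++u\min\{x^+,y\}=\sum_i\pi_i\big[(i+1-x)^++\eta\mathbf 1_{\{x>i\}}-i\big].$$
Indeed, both sides equal $1-x$ for $x\le0$ and are constant for $x\ge y$. For $0\le x<y$, the right side increases from $x$ to $x+1$ by $(\eta-1)\pi_x-\sum_{i>x}\pi_i=u$.

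Taking $x=y$ gives $1+\gamma=\eta-c$. Taking $x=N(\mu)-n$ and expectations gives $W_n(\mu)\ge B(\eta)-c$. ∎

Now fix an integer $m\ge0$ and list all committed units in service order. Suppose a pending lot has $n$ units ahead of it, and number its own units $j=0,1,\dots$. The *index* of unit $j$ is $n+(j-m)^+$. Thus the first $m+1$ units of a lot share one index.

Let $D_{m,y}$ be the supremum of $\sum z_{\rm index}(\tau)$ over all finite pipelines with no stock on hand, including the empty pipeline. The sum runs over pending units, and $\tau\in[0,\mu]$ is the remaining delivery time of the unit's lot. Then $D_{m,y}\ge0$, with equality at $\eta=1$, and $D_{0,1}=D(\eta)$.

**Proposition 1 (Committed-Lot Certificate).** With $g=m+1+\gamma-\delta$, the triple $(k_m,g,D_{m,y})$ is a certificate.

*Proof.* Give an on-hand unit of rank $i$ the value $i-g$. Give unit $j$ of a pending lot the value
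$$W_{n+(j-m)^+}(\tau)+\min\{j,m\}-g .$$
At $\tau=0$ this equals the unit's rank minus $g$. At all times it is at least the rank minus $\mu+g$. Fix an integer $M\ge\mu+|g|+1$, and let $\Phi$ be the total value of the first $M$ units. Then $\Phi$ is bounded and does not jump at deliveries.

An order adds an initial segment of its lot to $\Phi$. By Lemma 2, the increment is at least $-\sum_{j\ge0}(m-j)^+=-k_m$.

Suppose $1\le X\le M$. A sale changes the on-hand values by $g-X$ and lowers every pending index by one. By (1), the resulting change in the retained pending values cancels their aging drift. A unit that enters the first $M$ ranks has nonnegative value. So holding cost plus the drift of $\Phi$ is at least $g$.

If $X>M$, then $\Phi$ has no drift and $X\ge g$. If $X=0$, demand changes nothing, and the aging drift is at least $-D_{m,y}$.

The demand jumps and aging rates are bounded, so Poisson compensation gives
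$$\mathbb E\Big[\int_0^TX\,dt+k_mO(T)+\Phi(T)\Big]\ge g\,\mathbb E\mathcal A(T)-D_{m,y}\,\mathbb E\,\mathcal U(T).\qquad∎$$

The remaining dependence on the lead time is summarized by
$$\kappa=\begin{cases}2+0.3\mu,&\mu<1,\\ 1.62+0.8\sqrt\mu,&\mu\ge1,\end{cases}\qquad \Gamma(\eta)=\tfrac12\big((\eta-\kappa)^+\big)^2 .$$

**Proposition 2 (Stockout Bound).** For every $\eta\ge1$ and every pair $(m,y)$ in the table below,
$$D_{m,y}\le\tfrac12\gamma^2+c_{m,y}\,\gamma+\varepsilon_y-\Gamma(\eta).$$

| $(m,y)$ | $(1,2)$ | $(2,2)$ | $(m,3),\ m\ge2$ | $(m,4)$ |
|---|---|---|---|---|
| $c_{m,y}$ | $0.92$ | $1.32$ | $\frac{m+1}3+0.09$ | $\frac{m+1}4+\frac12$ |
| $\varepsilon_y$ | $0.06$ | $0.06$ | $0$ | $\frac18$ |

Appendix A gives the proof.

### 4.4. A Quadratic Comparison with Base Stock

**Proposition 3 (Base-Stock Comparison).** For every $\eta\ge1$ and $R\ge B(\eta)+\frac12$,
$$U^{-1}(\sqrt2R-1)\ge\tfrac12(R+\delta)^2-\delta-\tfrac14-\Gamma(\eta).\tag{2}$$

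Appendix B gives the proof. Allowing $R$ to exceed $B(\eta)+\frac12$ is what lets one inequality serve all setup costs $k\ge1$.

### 4.5. Matching the Two Bounds

We average both certificates and lot sizes. The averaging is used only in the proof; the selected policy is deterministic.

**Lemma 3 (Choice of Parameters).** Let $k\ge1$. There are a random lot size $Q\in\mathcal Q$ and a random pair $(m,y)$ from Proposition 2, with $\mathbb Em=b$ and $\mathbb Ek_m=k$, such that the following holds. Put
$$q=\mathbb EQ,\qquad \ell=\mathbb Eb_Q-b,\qquad Z=b+1-\frac{b+\ell-1}{\sqrt2},$$
$$\mathcal E=\mathbb E\varepsilon_y+\tfrac12\operatorname{Var}\gamma+\operatorname{Cov}(c_{m,y},\gamma).$$
Then, for every $\eta\ge1$,
$$\text{(a) } Z-1\ge\tfrac12\mathbb Ey,\qquad\text{(b) } Z-1\ge\mathbb Ec_{m,y},\qquad\text{(c) } \tfrac12Z^2+\ell-q\ge\tfrac14+\mathcal E .$$

Appendix C lists the choices.

*Proof of Corollary 1 and of the upper bound in Theorem 1.* If $\widehat C<a$, then $U(a-d_Q)<a-d_Q$, because $b_Q\ge d_Q$. Hence $a-d_Q>1$ and $S\ge1$, and Lemma 1(vi) bounds the selected policy's cost by $\widehat C$. We now show that $\widehat C\le\sqrt2\,\Lambda(a,k)$.

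*Small penalties.* Proposition 1 at $\eta=1$, interpolated between consecutive values of $m$, shows that $(k,b+1,0)$ is a certificate. Thus $\Lambda(a,k)\ge\min\{a,b+1\}$, which suffices when $a\le\sqrt2(b+1)$.

*The case $k\ge1$.* Use Lemma 3 and write $\bar\gamma=\mathbb E\gamma$. By Propositions 1 and 2, $(k,g,\bar D)$ is a certificate, where
$$g=b+1+\bar\gamma-\delta,\qquad \bar D=\mathbb E\big[\tfrac12\gamma^2+c_{m,y}\gamma+\varepsilon_y\big]-\Gamma(\eta)\ge0 .$$
The sum $g+\bar D$ is continuous in $\eta$. It is at most $b+9/8<\sqrt2(b+1)$ at $\eta=1$. It tends to infinity because $g\ge B(\eta)+b-3/2$. Each remaining penalty therefore has the form $a=g+\bar D$, and then $\Lambda(a,k)\ge g$.

Let $d=\mathbb Ed_Q=b+\ell+1-q$. Concavity of $U$ gives
$$\widehat C\le b+\ell+U(a-d).\tag{3}$$
Set $R=\bar\gamma+Z-\delta$, so that $\sqrt2R-1=\sqrt2g-b-\ell$. Lemma 2 and (a) give $R\ge B(\eta)+\frac12$. When we apply Proposition 3, the terms $\delta$ and $\Gamma(\eta)$ cancel:
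$$U^{-1}(\sqrt2g-b-\ell)-(a-d)\ge\bar\gamma\,(Z-1-\mathbb Ec_{m,y})+\big(\tfrac12Z^2+\ell-q-\tfrac14-\mathcal E\big).$$
Both terms are nonnegative by (b) and (c). So the right side of (3) is at most $\sqrt2g$.

*The case $k<1$.* At $k=1$, the quantity $1+U(a-1)$ is at most $a$ and at most $b_2+U(a-d_2)=1+U(a)$. It therefore equals $\widehat C$, and so $1+U(a-1)\le\sqrt2\Lambda(a,1)$. At $k=0$, Proposition 1 with $(m,y)=(0,1)$ and Lemma 1(v) give $U(a)\le\sqrt2\Lambda(a,0)$. For $a\ge k$, concavity of $\Lambda$ yields
$$\widehat C\le k+U(a-k)\le\sqrt2\big[(1-k)\Lambda(a-k,0)+k\Lambda(a-k+1,1)\big]\le\sqrt2\,\Lambda(a,k).$$

*Boundary parameters.* At $\mu=0$, the selected policy costs $\widehat C=\min\{a,1+b\}$, which is optimal by Lemma 1(viii). If $h=0$ or $\lambda=0$, the infimum over $\Pi_{\rm rQ}$ is zero (Hu 2026, Section 4.6.4). ∎

### 4.6. Tightness for the Whole Family

Hu's example takes $\mu=a^2$ and shows that base stock costs about $2\sqrt a$. Along the same sequence, larger lots do not help.

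**Proposition 4 (Lower Bound for All Lot Sizes).** As $a\to\infty$, $C_{\rm rQ}(a^2,a,0)\ge(2-o(1))\sqrt a$.

Appendix D gives the proof. A setup cost can only increase $C_{\rm rQ}$, while $\mathrm{OPT}_k\le\sqrt{2a}+k$ by Lemma 1(vii). For fixed $k$, the ratio along $\mu=a^2$ therefore tends to $\sqrt2$. This completes the proof of Theorem 1.

## 5. Concluding Remarks

With unit Poisson demand, a deterministic lead time, and no disposal, the $(r,Q)$ policies together with no replenishment have worst-case ratio exactly $\sqrt2$. The worst case arises when the setup cost is negligible relative to the other costs and equally spaced orders outperform orders triggered by sales.

Our selection rule adjusts the penalty and compares up to three lot sizes. We do not claim the same factor for Hu's original rule. Our estimates are specific to Poisson demand and do not address other demand processes or random lead times.

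---

# Appendices

Coefficients in the polynomial bounds below are rounded in the safe direction. A quadratic stated to be positive without further comment has negative discriminant.

## A. The Stockout Bound

We prove Proposition 2. Let $y\in\{2,3,4\}$ and $\eta>1$; the case $\eta=1$ is trivial. Put $Y=1/(\eta-1)$ and $s=(1+Y)e^{-Y}\in(0,1)$. For $n\ge1$, let $t_n$ be the geometric mean of $n,\dots,n+y-1$.

### A.1. Poisson Window Probabilities

Let $(\alpha_2,\alpha_3,\alpha_4)=(0.85,\,1.75,\,2.3)$ and $(\beta_2,\beta_3,\beta_4)=(0.2,\,0.2,\,0)$. Define
$$\varphi_n=\frac{s^{\,n+\beta_y}}{\sqrt{2\pi(n+\alpha_y)}},$$
except that $\varphi_1=0.587s/2$ for $y=2$ and $\varphi_1=0.727s/3$ for $y=3$. Then $1/y\ge\varphi_1\ge\varphi_2\ge\cdots$.

**Lemma A.1.** $P_n(t_n(1+Y))\le y\varphi_n$ for all $n\ge1$.

*Proof.* Write $t=t_n$, and let $r_i=p_{n+y-1-i}(t)/p_{n+y-1}(t)\ge1$ for $0\le i<y$.

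*Decay beyond the mode.* For $x=t/\tau\le1$, the identity $P_n'=p_{n-1}-p_{n+y-1}$ gives
$$\frac{P_n'(\tau)}{P_n(\tau)}=-(1-x)\,\frac{\sum_ix^i}{\sum_ir_ix^i}.$$
If $\sum r_ix^i\le(t/\nu)\sum x^i$ on $[0,1]$, integration gives $P_n(t(1+Y))\le s^\nu P_n(t)$.

For $y\le3$, we have $r_0=1$ and $r_i\le t/n$. So we may take $\nu=ynt/(n+(y-1)t)$. Then $\nu-n=(t-n)/(1+(y-1)t/n)$, which is positive, increases in $n$, and exceeds $0.2$ at $n=2$.

For $y=4$, we have $r_1\le r_3=t/n$ and $r_2=t^2/(n(n+1))$. Also $r_0+r_2\le2t/n$, because $(t-n-1)^2\le n+1$. So we may take $\nu=n$.

*Height at the mode.* Let $\bar n=n+(y-1)/2$ and $\sigma^2=(y^2-1)/12$. Stirling's bound gives $e^{-\bar n}\bar n^{\bar n}/\bar n!\le(2\pi(\bar n+\frac16))^{-1/2}$. The trigamma function $\psi'$ is convex, and $\psi'(\bar n+1)\ge1/(\bar n+0.6)$. The geometric mean of $p_n(t),\dots,p_{n+y-1}(t)$ is therefore at most
$$\big(2\pi(\bar n+\tfrac16)\big)^{-1/2}\exp\Big(-\frac{\sigma^2}{2(\bar n+0.6)}\Big).$$

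By Hoeffding's lemma, the arithmetic mean exceeds the geometric mean by a factor of at most $e^{\varrho^2/8}$, where $\varrho=\log\max_ir_i$. For $y=2,3,4$, $e^\varrho$ is at most $\sqrt{1+1/n}$, $1+1/n$, and $1+2/n$, respectively. Hence $\varrho^2$ is at most $1/(4n(n+1))$, $1/(n(n+1))$, and $4/(n(n+2))$. It follows that
$$\frac{y^2}{2\pi P_n(t)^2}-n\ \ge\ \frac{y-1}2+\frac16+\Big(\bar n+\frac16\Big)\Big(\frac{\sigma^2}{\bar n+0.6}-\frac{\varrho^2}4\Big).$$
With these bounds on $\varrho^2$, the right side increases in $n$. It exceeds $0.853$ at $(y,n)=(2,2)$, $1.752$ at $(3,6)$, and $2.32$ at $(4,2)$.

The remaining cases follow by direct evaluation.

| $(y,n)$ | (2,1) | (3,1) | (3,2) | (3,3) | (3,4) | (3,5) | (4,1) |
|---|---|---|---|---|---|---|---|
| $P_n(t_n)\le$ | .587 | .727 | .6173 | .5475 | .4974 | .4591 | .817 |
| Sufficient bound | .587 | .727 | .6180 | .5491 | .4991 | .4606 | .878 |

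This proves the lemma. ∎

Since $z_n'=(1+u)p_{n-1}-up_{n+y-1}$, the maximum of $z_n$ over $\tau\ge0$ occurs at $t_n(1+Y)$. As a function of $\gamma$, this maximum is convex, vanishes at zero, and has derivative $P_n(t_n(1+Y))/y$. Viewing $\varphi_n$ as a function of $\gamma$, we obtain
$$z_0\le u,\qquad z_n\le u_n:=\int_0^\gamma\varphi_n\quad(n\ge1),\qquad u\ge u_1\ge u_2\ge\cdots.$$

### A.2. Summing over a Pipeline

Number the pending units by position $0,1,2,\dots$. If the unit at position $i$ belongs to a lot that starts at position $n$, its index is $\max\{n,i-m\}$. Hence
$$D_{m,y}\le(m+1)u+\sum_{n\ge1}u_n .\tag{A.1}$$
For $y\le3$ we need a sharper bound.

**Lemma A.2.** $D_{1,2}\le2u+2u_2+\sum_{n\ge3}u_n$. For $m\ge2$ and $y\in\{2,3\}$, $D_{m,y}\le(m+1)u+2u_3+\sum_{n\ge3}u_n$.

*Proof.* We first record that
$$3u_2-2u_3\le u,\qquad 3u_1+u_2-2u_3\le2u,\qquad\text{and, for }y=2,\quad 2u_1-u_2\le u.\tag{A.2}$$
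To see this, differentiate in $\gamma$ and multiply by $y$. Each left side becomes an increasing function of $s\in[0,1]$. At $s=1$, the three values are at most $0.76$, $1.71$, and $0.71$.

Evaluating $z_3$ at $t_3$ gives $u_3\ge0.404u-0.328$ for $y=2$, and $u_3\ge0.547u-0.251$ for $y=3$. Thus $u_3\ge0.4(u-1)^+$ and $u_3\ge\frac12(u-\frac12)^+$, respectively.

Let $m\ge2$. Compared with (A.1), we must reduce the charges at positions $m+1$ and $m+2$ to $u_3$ each. We may assume that position $m+1$ exists. Let $n$ be the start of its lot.

- If $n\ge3$, both positions have index at least three.
- If $n=2$, position $m$ saves $u-u_2$. By (A.2), this covers the excess $2(u_2-u_3)$.
- If $n=1$, positions $m-1$ and $m$ save $2(u-u_1)$. By (A.2), this covers the excess $u_1+u_2-2u_3$.
- If $n=0$, position $m+2$ lies in the same lot, or has index at least four, or is absent. It suffices to show, at a common $\tau$, that $3z_0+z_1\le3u+u_3$ and $3z_0+z_1+z_2\le3u+2u_3$.

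For $y=2$, both left sides are at most $3u+u(p_1-p_2)-p_0$. Since $p_1-p_2\le\min\{p_0,0.4\}$, the excess over $3u$ is at most $0.4(u-1)^+\le u_3$.

For $y=3$, the first excess is at most $u(p_1+p_2-2p_3)-p_0$. The coefficient of $u$ is at most $2p_0$, because $\tau+\tau^2/2-\tau^3/3\le2$. It is also at most $\frac12$, because $2\tau+\tau^2-2\tau^3/3\le1+\tau+\tau^2/2+\tau^3/6$. So this excess is at most $\frac12(u-\frac12)^+\le u_3$.

The second excess is at most $u(p_1+2p_2-p_3)-(2p_0+p_1)$. The coefficient of $u$ is at most $e^{-1}+4e^{-2}<1$. It is also at most $2(2p_0+p_1)$, because $\tau^2-\tau^3/6-\tau\le4$. So this excess is at most $(u-\frac12)^+\le2u_3$.

For $(m,y)=(1,2)$, we must reduce the charge at position 2 to $u_2$. This is immediate if its lot starts at $n=2$, and it follows from (A.2) if $n=1$. If $n=0$, then $2z_0+z_1\le2u+u(p_1-p_2)-p_0\le2u+u_3$. ∎

### A.3. Evaluating the Sums

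Let $\Sigma=2\varphi_3+\sum_{n\ge3}\varphi_n$ for $y\le3$, and $\Sigma=\sum_{n\ge1}\varphi_n$ for $y=4$. Put $\Theta=\eta-\frac23\ge\frac13$ and $\xi=1/\Theta$. Jensen's inequality gives
$$-\log s=\int_0^Y\frac{x\,dx}{1+x}\ge\frac{Y^2}{2(1+2Y/3)}\ge\frac{\xi^2}2 .$$
So each $\varphi_n$ in $\Sigma$ is at most $\hat\varphi(n)$, where $\hat\varphi(x)=e^{-(x+\beta_y)\xi^2/2}/\sqrt{2\pi(x+\alpha_y)}$. Convexity gives $\hat\varphi(n)\le\int_{n-1/2}^{n+1/2}\hat\varphi$.

Boyd (1959; see also Gasull and Utzet 2013) proved that, for $x>0$,
$$e^{x^2/2}\int_x^\infty e^{-t^2/2}dt<\frac{\pi}{\sqrt{(\pi-2)^2x^2+2\pi}+2x}.$$
For $c\ge0$ and $w=c+\alpha_y$, this yields
$$\int_c^\infty\hat\varphi\le\frac{e^{-(c+\beta_y)\xi^2/2}}{\xi\big(\sqrt{1+0.207w\xi^2}+\xi\sqrt{2w/\pi}\big)} .\tag{A.3}$$

**The case $y=4$.** Take $c=\frac12$ in (A.3). Squaring shows that $e^{\xi^2/4}\sqrt{1+0.579\xi^2}\ge1+0.53\xi^2$. Hence
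$$\Sigma\le\frac{\Theta^4}{\Theta^3+\frac43\Theta^2+0.53\Theta+\frac13}\le\Theta-\frac43+\frac{1.25}{\Theta+\frac12},$$
where the last step compares coefficients after polynomial division. With $G=\eta-\frac12\ge\frac12$,
$$\gamma=G-2+\frac{5G^2+\frac14}{4G^3+G}\ge G-2+\frac{1.25}{G+\frac13},$$
since this inequality reduces to $(G-\frac12)(G-\frac1{10})\ge0$. Thus $\Sigma\le\gamma+\frac12$.

**The case $y=3$.** Since $\sqrt{2/\pi}\,(\sqrt{4.25}-1.6)>2/\sqrt{9.5\pi}$, we have $2\hat\varphi(3)\le\int_{0.81}^{2.5}\hat\varphi$. Take $c=0.81$ in (A.3) and use $e^{\xi^2/2}\sqrt{1+0.52\xi^2}\ge1+0.76\xi^2$. Then
$$\Sigma\le\frac{\Theta^4}{\Theta^3+1.276\Theta^2+0.76\Theta+0.638},\qquad \gamma=\frac{9(\Theta-\frac13)^3}{9\Theta^2+3\Theta+1}.$$
Subtract the bound on $\Sigma$ from $\gamma+0.09$ and multiply by both denominators. The result is at least
$$\Theta^3(0.294\Theta^2-1.341\Theta+1.6)+\Theta(1.84\Theta^2-3.051\Theta+1.3)+(0.6\Theta-0.156).$$
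Each summand is positive for $\Theta\ge\frac13$. Thus $\Sigma\le\gamma+0.09$.

**The case $y=2$.** Here $\gamma=\Theta-\frac56+1/(4\Theta+\frac23)$. Suppose first that $\gamma\ge\frac23$, which means $\xi\le\frac34$. Put $V=1+1.46\xi+0.31\xi^2$. Taking $c=2.5$ in (A.3) gives
$$\Sigma\le e^{-1.35\xi^2}\Big(\frac1{\xi V}+0.407\Big).$$
On this range,
$$\xi V(\gamma-0.18)\ge V(1-1.0134\xi+0.222\xi^2)\ge1+0.446\xi-0.948\xi^2+0.068\xi^4\ge0.8 .$$
Using $e^{1.35\xi^2}\ge1+1.35\xi^2+0.91\xi^4+0.41\xi^6$, we find
$$\begin{aligned}\xi V(\gamma-0.18)e^{1.35\xi^2}-1-0.407\xi V&\ge\xi\,(0.039-0.193\xi+0.475\xi^2-0.302\xi^3+0.405\xi^4-0.443\xi^5)\\&\ge\xi\,(0.039-0.193\xi+0.248\xi^2)>0 .\end{aligned}$$
Thus $\Sigma\le\gamma-0.18$ for $\gamma\ge\frac23$.

For $\gamma\le\frac23$, we have $Y\ge1$ and $\gamma=2/(Y(2+Y))$. The logarithmic derivative in $Y$ is at most $-1.6$ for each $\varphi_n$ with $n\ge3$, and at least $-\frac43$ for $\gamma$. So $\Sigma/\gamma$ is largest at $Y=1$, and $\Sigma\le0.73\gamma$. Integrating,
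$$\int_0^\gamma\Sigma\le\tfrac12\gamma^2-0.18\gamma+0.06\qquad(\gamma\ge0).$$
For $m=1$, the derivative of the bound in Lemma A.2 has the additional term $2(\varphi_2-\varphi_3)$. This term is at most $2\max_s(0.2364s^2-0.2033s^3)<0.1$.

In all cases of Proposition 2, we have shown
$$D_{m,y}\le\Omega(\gamma):=\tfrac12\gamma^2+c_{m,y}\gamma+0.06\cdot\mathbf 1_{\{y=2\}} .\tag{A.4}$$

### A.4. The Finite Lead Time

Let $\bar p_i=\max_{\tau\le\mu}p_i(\tau)$. This is nonincreasing in $i$, because $p_{i+1}(\tau)=\int_0^\tau e^{-x}p_i(\tau-x)\,dx$. The function $D_{m,y}$ is a supremum of affine functions of $\gamma$. Their slopes are at most $(m+1)/y+K_y$, where
$$K_y=\sum_{i\ge1}\frac{\min\{i,y\}}y\,\bar p_i .$$

If $\mu<1$, then $\bar p_i=p_i(\mu)$ for $i\ge1$, so $K_y\le\mu/y$.

Suppose $\mu\ge1$. The maximizers $\min\{i,\mu\}$ are ordered, so $D(\eta)\ge\sum_{i=0}^n(\eta\bar p_i-1)$ for every $n$. Lemma 1(iv) then gives $\sum_{i\ge1}\bar p_i\le0.8\sqrt\mu$. Since $\bar p_i\ge p_i(1)$, the difference $K_y-0.8\sqrt\mu$ is at most $-0.183$, $-0.306$, and $-0.383$ for $y=2,3,4$.

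Put $\gamma_0=\kappa-(y+1)/2$. Comparison with the table in Proposition 2 shows that every slope is at most $c_{m,y}+\gamma_0=\Omega'(\gamma_0)$. If $\gamma\ge\gamma_0\ge0$, applying (A.4) at $\gamma_0$ gives
$$D_{m,y}\le\Omega(\gamma)-\tfrac12(\gamma-\gamma_0)^2 .$$
If $\gamma_0<0$, then $y=4$ and $\gamma_0\ge-\frac12$. In that case
$$D_{m,4}\le(c_{m,4}+\gamma_0)\gamma\le\Omega(\gamma)-\tfrac12(\gamma-\gamma_0)^2+\tfrac18 .$$
Lemma 2 gives $\gamma-\gamma_0\ge\eta-\kappa$. In particular, $\Gamma(\eta)=0$ when $\gamma<\gamma_0$. This proves Proposition 2. ∎

## B. The Base-Stock Comparison

We prove Proposition 3. Put $J=\lfloor\mu\rfloor$, $x=\sqrt2R-1$, and $x(\eta)=\sqrt2(B(\eta)+\frac12)-1$. We must prove (2) for $x\ge x(\eta)$. Poisson probabilities are evaluated at $\mu$, and we drop the subscript $j$ when it is fixed.

Consecutive terms in the minimum defining $B(\eta)$ differ by $p_l(A_l-\eta)$. Therefore
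$$B(A_j)=F_jh_j+(1-F_j)A_j\ge h_j .\tag{B.1}$$

### B.1. Levels Below Mean Demand

Suppose $J\ge1$. We prove (2), without the term $-\Gamma(\eta)$, for $x\le x_{J-1}$.

Let $g=\max\{1,R-\frac12\}$ and $\delta^*=B^{-1}(g)-g$. Every $\eta$ allowed in (2) has $\delta\le\delta^*$. It therefore suffices to show that $U^{-1}(x)$ is at least
$$\tfrac12R^2+\delta^*(R-1)+\tfrac12(\delta^*)^2-\tfrac14\tag{B.2}$$
on $[1,x_{J-1}]$. The function $\delta^*$ is nonnegative, nondecreasing, and convex in $x$, so (B.2) is convex. We need only check the breakpoints. At $x_0=1$, (B.2) equals $\frac34$.

Let $x=x_j$ with $1\le j\le\mu-1$, and take $\chi$ from Lemma 1(ii). Lemma 1(i) gives
$$4v=x^2-(1+\chi x)^2,\qquad a_j=A(x-H)=\frac{(x+1)^2-\chi^2x^2}{4(1-\vartheta)} .$$
Since $\Delta\le0$, we have $\mu\ge hx\ge x(x+1)/2$. Hence $7\chi^2<2\vartheta\le1-\chi-1/x$. The tangent to $7\chi^2+\chi$ at $5/16$ then gives $\chi\le0.3133-0.186/x$. It follows that $1+2\chi x\le0.7(1-\chi^2)(x+1)$, and so
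$$4v\ge(1-\chi^2)(x^2-0.7x-0.7).$$
Using $7\chi^2<2\vartheta$ once more,
$$\frac{R^2}{2a_j}\le\frac{1-\vartheta}{1-\chi^2}\le1-\frac{5\vartheta}{7(1-\chi^2)}\le1-\frac{5(x^2-0.7x-0.7)}{28\mu}.\tag{B.3}$$
The middle inequality shows that $a_j\ge R^2/2$. This suffices if $R\le\frac32$.

Otherwise $g=R-\frac12$, and $2g^2\le x(x+1)\le2\mu$. Put
$$t=\frac{5g^2}{14\mu}\le\frac5{14},\qquad \tau=(1-t)^{-1/2}\le\frac{\sqrt{14}}3,\qquad r=\frac{0.91g+0.205}{g^2}.$$
Lemma 1(iii) gives $B(\tau g)>g$. So (B.2) is at most $a^\dagger=g+\frac12\tau g(\tau g-1)-\frac18$.

Since $x^2-0.7x-0.7\ge2g^2(1-r)$, (B.3) gives $a_j(1-t+tr)\ge R^2/2$. On the other hand,
$$a^\dagger(1-t+tr)-\tfrac12R^2=t\Big[ra^\dagger-g\Big(1-\frac\tau{2+2\tau}\Big)+\frac18\Big]-\frac14,$$
and $ra^\dagger\le\tau^2(0.455g+0.1025)+0.91(1-\tau/2)$. The bracket is therefore at most
$$g\Big(0.455\tau^2+\frac\tau{2+2\tau}-1\Big)+\big(0.1025\tau^2-0.455\tau+1.035\big).$$
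On the range of $\tau$, the first term is negative and the second is at most $0.6825$. Since $\frac5{14}\cdot0.6825<\frac14$, we conclude that $a_j\ge a^\dagger$.

### B.2. The Remaining Levels

Define
$$\Psi_j(\eta)=A_j\big(x(\eta)-H_j\big)-B(\eta)-\tfrac12\eta(\eta-1)+\tfrac18+\Gamma(\eta).$$
This function is concave in $\eta$. If $\Psi_j(\eta)\ge0$ for some $j$, then (2) holds at $x=x(\eta)$. Also $\Psi_{j+1}(\eta)\ge\Psi_j(\eta)$ whenever $x(\eta)\ge x_j$.

**Lemma B.1.** For $j=0$ and for every $j\ge J$, we have $x(A_j)\ge x_j$ and $\Psi_j(A_j)\ge0$.

*Proof.* The case $j=0$ is immediate. Otherwise $j\ge1$ and $\Delta>0$. Let $\rho$ be the positive root of $\rho(\rho-\Delta)=\mu$. Since $v\ge0$, we have $\rho\ge h\ge1$, and hence $\rho^2\ge\mu+\Delta\ge2$.

*Step 1: $B(A)\ge\rho$.* Hu proves this for $j\ge\mu$; we need the slightly larger range $j\ge J$. Put $q_+=\mu p_j/(1-F_j)$. The variance of $N(\mu)$ given $N(\mu)>j$ is $\mu+\Delta q_+-q_+^2$, so $q_+\le\rho$. Also $\rho-h=(A-\rho)\mu/(\rho A)$, so $A\ge\rho$. By (B.1),
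$$B(A)-\rho=(A-\rho)(1-F_j-\mu p_j/\rho)\ge0 .$$

*Step 2: $x(A)\ge x_j$.* Lemma 1(i) gives $x_j(x_j-\Delta)=\mu(1+v/h^2)\le2\mu-\mu/\rho$. Let $\iota=1-1/\sqrt2$ and $x'=\sqrt2\rho-\iota$. Then $\Delta\le x'\le x(A)$, and
$$x'(x'-\Delta)-2\mu+\frac\mu\rho=\Delta\Big((2-\sqrt2)\rho-\frac1{\sqrt2}\Big)+(3-2\sqrt2)\rho+\iota^2>0 .$$
So $x'\ge x_j$.

*Step 3: reduction to a lower bound on $A$.* By Step 1, $\Psi_j(A)\ge M(A)$, where
$$M(\eta)=\eta\Big((\sqrt2-1)\rho+\frac\mu\rho+\frac1{\sqrt2}\Big)-\mu-\rho-\tfrac12\eta(\eta-1)+\tfrac18+\Gamma(\eta).$$
The function $M$ is nondecreasing provided that $(\sqrt2-1)\rho+\mu/\rho+1.207\ge\kappa$. For $\mu\ge1$, this holds because the first two terms sum to at least $1.287\sqrt\mu$. For $\mu<1$, the bounds $\rho\ge2-\mu/2$ and $1/\rho\ge1-\rho/4$ show that they sum to at least $0.828+0.292\mu$.

It thus suffices to find $w\in[0,A-\rho]$ with $M(\rho+w)\ge0$. For $w\ge0$,
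$$M(\rho+w)\ge\tfrac18+0.2071\rho-0.0858\rho^2+w\Big(\frac\mu\rho-0.5858\rho+1.2071-\frac w2\Big)+\Gamma(\rho+w).\tag{B.4}$$
If $\rho\le2.9$, take $w=0$. Assume from now on that $\rho>2.9$.

*Step 4: a lower bound on $A$.* The function $z(z+\Delta)$ equals $\mu(1-\vartheta)$ at $z=\mu/A$, and it equals $\mu$ at $z=\mu/\rho$. Since $\Delta\ge0$, this gives $A\ge\rho/\sqrt{1-\vartheta}$.

When $\mu\ge j$, the stock has a nonincreasing mass function. It is then a mixture of uniform laws on sets $\{0,\dots,n\}$, so $3v\ge h(h-1)$. By Lemma 1(i), this is equivalent to
$$4v\ge\mu-h(1-\Delta).\tag{B.5}$$

*Step 5: the case $\mu\le j$.* At $\mu=j$, (B.5) gives $\vartheta\ge\frac14$, and this persists for smaller $\mu$. So $A\ge2\rho/\sqrt3$, and we take $w=0.15\rho$. We use
$$\Gamma(\rho+w)\ge1.8w(\rho+w-\kappa)-1.62w^2,\qquad 1.8\kappa\le2.916+\frac\mu\rho+0.5184\rho .$$
The second bound is the arithmetic–geometric mean inequality when $\mu\ge1$. It follows from $\kappa\le2.3$ when $\mu<1$. Then (B.4) is at least $0.011\rho^2-0.05\rho+0.125>0$.

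*Step 6: the case $j<\mu<j+1$.* Here $h(1-\Delta)/\mu\le(1-\Delta)/(\rho-\Delta)\le1/\rho$. So (B.5) gives $1-\vartheta\le(3+1/\rho)/4$, and
$$A\ge\frac2{\sqrt3}\Big(\rho-\frac16\Big)\ge1.15\rho-0.18 .$$
Take $w=0.15\rho-0.18$. We use $\mu/\rho=\rho-\Delta$, $\sqrt\mu\le\rho-\Delta/2$, $\Delta\le1$, and
$$\Gamma(\rho+w)\ge1.5w(\rho+w-\kappa)-1.125w^2 .$$
Then (B.4) is at least $0.018\rho^2-0.159\rho+0.413>0$. ∎

### B.3. Connecting the Ranges

We first establish (2) at $x=x(\eta)$. For $j\ge J$, Lemma B.1 shows that $\Psi_{j+1}$ is nonnegative at both $A_j$ and $A_{j+1}$. Concavity then covers every $\eta\ge A_J$.

If $J\ge1$, let $\eta_0\le A_J$ be the least $\eta\ge1$ with $x(\eta)\ge x_{J-1}$. Section B.1 covers $\eta<\eta_0$. If $\eta_0>1$, it also gives $\Psi_J(\eta_0)\ge0$. If $\eta_0=1$, then $\Psi_J(1)\ge\Psi_0(1)\ge0$. In both cases, concavity of $\Psi_J$ covers $[\eta_0,A_J]$.

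Now fix $\eta$ and set $x_{-1}=1$. We have proved (2) for $x(\eta)\le x\le\max\{x(\eta),x_{J-1}\}$. Consider a larger $x$ in an interval $(x_{i-1},x_i)$. Then $i\ge J$, and $x(A_i)\ge x_i>x(\eta)$, so $A_i>\eta$. By (B.1) and $x_i\le2h_i-1$,
$$A_i\ge h_i+\delta(A_i)\ge\frac{x+1}2+\delta(\eta).$$
The left side of (2) has slope $A_i$ in $x$, and the right side has slope $(x+1)/2+\delta/\sqrt2$. So (2) persists for all larger $x$. ∎

## C. Choice of Parameters

We prove Lemma 3. Let $t=b-\lfloor b\rfloor$. In each case, $m$ is supported on $\{\lfloor b\rfloor,\lfloor b\rfloor+1\}$ with mean $b$, which gives $\mathbb Ek_m=k$. The lot size $Q$ is supported on $\{\lfloor q\rfloor,\lceil q\rceil\}$ with mean $q$.

| Range of $b$ | $q$ | Choice of $y$ |
|---|---|---|
| $[1,2)$ | $\min\{2,\frac53+\frac t2\}$ | $(m,y)=(2,3)$ with probability $t^2/2$; otherwise $y=2$ |
| $[2,3)$ | $b$ | $(m,y)=(2,2)$ with probability $0.45(1-t^2)$; otherwise $y=3$ |
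| $[3,4)$ | $3+\frac{2t}3$ | $y=3$ |
| $[4,5)$ | $b-0.4$ | $y=3$ |
| $[5,\infty)$ | $b-\frac23$ | $y=4$ |

We have $Z-1=\frac1{\sqrt2}+(1-\frac1{\sqrt2})b-\frac\ell{\sqrt2}$. Expanding $Z^2$ and discarding $\ell^2/4$ shows that (c) follows from
$$\tfrac14\big(\sqrt2+1-(\sqrt2-1)b\big)^2+b-q\ \ge\ \tfrac14+\mathcal E+0.2072\,(b+1)\,\ell .\tag{c$'$}$$

With $G=\eta-\frac12$, the values of $\gamma$ for $y=2$ and $y=3$ differ by $\frac12+\frac1{4G}-\frac{2G}{3G^2+1/4}$, which lies in $[0,\frac12]$. Also $c_{m,2}\le1.32$ and $c_{m,3}\ge1.09$. So if $y=2$ has probability $\omega$ and $y=3$ otherwise, then
$$\mathcal E\le0.06\,\omega+0.24\,\omega(1-\omega).$$
Below, "slack" means the left side of an inequality minus its right side.

**Range $[1,2)$.** Here $\ell=t(\frac13-\frac t2)^+\le\min\{\frac1{18},\frac{t(1-t)}3\}$ and $\mathcal E\le0.06+0.09t^2$.

- The second bound on $\ell$ gives $Z-1\ge1+t^2/4$, which is (a).
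- Since $\mathbb Ec_{m,y}=0.92+0.4t-0.115t^2$, the slack in (b) is at least $0.04-0.108t+0.115t^2>0$.
- For $t\le\frac23$, the bound $b+1\le\frac83$ shows that the slack in (c′) is at least $0.023-0.099t+0.229t^2>0$. For $t\ge\frac23$, we have $\ell=0$, and the left side of (c′) exceeds $0.4\ge\frac14+\mathcal E$.

**Range $[2,3)$.** Here $\ell=t(1-t)/2$, $\mathbb Ec_{m,y}=1.09+t/3+0.23\omega$, and $\mathcal E\le0.0864-0.0378t^2$. Using $b+1\le4$, the slacks in (a), (b), and (c′) are at least
$$0.017-0.061t+0.128t^2,\qquad0.099-0.394t+0.457t^2,\qquad0.292-0.743t+0.495t^2 .$$
All three are positive.

**Range $[3,4)$.** Here $\mathcal E=0$ and $\ell=\frac t3-\frac{2t^2}9\le\min\{\frac t3,\frac18\}$. The first bound gives (a). The slack in (b) is at least $0.122-\ell/\sqrt2>0$. Using $b+1\le5$, the slack in (c′) is at least $0.093-0.255t+0.273t^2>0$.

**Range $[4,5)$.** Here $\mathcal E=0$, and (b) implies (a). We have $\ell=(8+5t-25t^2)/60$ for $t\le0.4$, and $\ell=t(1.4-t)/4$ for $t\ge0.4$. In both cases $\ell\le0.1375$.

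The slack in (b) is at least $0.122-0.04045t-\ell/\sqrt2$. This is positive for $t\le0.4$. For $t\ge0.4$, it is at least $0.122-0.288t+0.176t^2>0$. In (c′), the left side is at least $0.429$ and the right side is at most $0.421$.

**Range $[5,\infty)$.** Here $\mathcal E=\frac18$, and (b) implies (a). Let $n=\lfloor q\rfloor\ge4$. Then $q\,\mathbb E(1/Q)\le1+1/(4n(n+1))$, and $2k=b(b+1)+t(1-t)\le(b+\frac12)^2$. Hence
$$\ell\le\frac1{2q}\Big[\Big(\frac76\Big)^2+\frac{(n+13/6)^2}{4n(n+1)}\Big]\le\frac{0.92}{b-2/3}.$$
So $\ell\le0.213$ and $(b+1)\ell\le1.274$. The slack in (b) is at least $0.0428(b-1)-\ell/\sqrt2>0$. In (c′), the left side is at least $\frac23$ and the right side is at most $0.64$. ∎

## D. Tightness for All Lot Sizes

We prove Proposition 4. Let $\mu=a^2$ with $a\ge16$, and consider the $(S-1,Q)$ policy. By Lemma 1(vi), we may assume $Q\le4\sqrt a$. Put
$$S'=Q\lceil S/Q\rceil,\qquad \epsilon=a^{3/8},\qquad \mu'=\mu+S'-S-\epsilon .$$
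We compare the policy with base stock at level $S'$ and lead time $\mu'$. Let $e'$ be the loss fraction of that base-stock system.

Let $\sigma_n$ be the time spent in stock between sales $n-1$ and $n$. These variables are independent unit exponentials, and we use the same ones in both systems. Let $I_n$ and $I_n'$ be the total stockout times before sale $n$ in the two systems.

In the batched system, an order is placed at each sale $i$ divisible by $Q$, and its first unit serves sale $i+S$. For such $i$, the usual queueing recursion gives
$$I_{i+S}=\max\{I_{i+S-1},\,I_i+w_i\},\qquad w_i=\mu-\sum_{i<l<i+S}\sigma_l .$$
At all other indices, $I_n=I_{n-1}$. So $I_n$ is the maximum of $\sum w_i$ over sets of positive multiples of $Q$ that have spacing at least $S$ and satisfy $i+S\le n$. The same formula holds for $I_n'$ with parameters $(S',\mu',1)$ and corresponding weights $w_i'$.

Take a maximizing set for $I_n'$, and round each of its elements $i$ up to $\hat\imath=Q\lceil i/Q\rceil$. Because $Q$ divides $S'$, the spacing remains at least $S'\ge S$. Moreover $w_i'-w_{\hat\imath}=\Xi_i-\epsilon$, where $\Xi_i$ is a signed sum of at most $2Q$ distinct variables $\sigma_l-1$. Therefore
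$$I_n'\le I_{n+Q}+\sum_{i\le n}(\Xi_i-\epsilon)^+ .$$

For $|\theta|\le\frac12$, we have $\mathbb Ee^{\theta(\sigma_l-1)}\le e^{\theta^2}$. Taking $\theta=a^{-1/4}$ gives
$$\mathbb E(\Xi_i-\epsilon)^+\le\zeta:=a^{1/4}e^{8-a^{1/8}}.$$
The sequence $(\Xi_i)$ is finitely dependent and periodic in law, so the strong law of large numbers applies to it. The base-stock system is regenerative, so $I_n'/n\to e'/(1-e')$ almost surely. Hence $\liminf I_n/n\ge e'/(1-e')-\zeta$ almost surely.

Sale $n$ occurs at time $I_n+\sigma_1+\dots+\sigma_n$. It follows that $\limsup\mathcal A(T)/T\le1-e'+\zeta$ almost surely. Since $\mathcal A(T)\le N(T)$, uniform integrability gives $\liminf\bar e_T\ge e'-\zeta$.

Now $S-\mu=S'-\mu'-\epsilon$. By Lemma 1(vi), the policy costs at least
$$\big[S'-\mu'+(a+\mu')e'\big]-\epsilon-(a+\mu')\zeta .$$
The bracket is the cost of base stock $S'$ at lead time $\mu'$. Since $|\mu'-a^2|\le4\sqrt a$, Lemma 1(vii) shows that it is at least $(2-o(1))\sqrt a$. The other two terms are $o(\sqrt a)$. All of these estimates are uniform in $S$ and $Q$, and no replenishment costs $a\ge2\sqrt a$. ∎
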